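\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem*{Claim}{Claim}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{Input Perturbation: A Short Disproof of a Privacy Guarantee\\ and the Correct Order of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input perturbation adds Gaussian noise to the training features once and then runs ordinary gradient descent.
The main theorem of Kang et al.\ (2020) asserts that, for $n$ records and $T$ steps, a variance of order $T/n^2$ makes the final model $(\epsilon,\delta)$-differentially private.
We do not give a simpler proof of that theorem, because it is false.
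Its hypotheses are contradictory if imposed on the whole parameter space, and under their usual interpretation it has a one-dimensional counterexample: the sign of the model reveals one record with probability tending to one.
We then determine what can be proved instead.
For fixed $\epsilon$ and $\delta$ and independent noise, variance of order $1/\log n$ is sufficient, and it is necessary for one fixed smooth, Lipschitz, strongly convex loss.
If all records share one noise vector, no variance is sufficient in general.
We also prove the claimed excess risk rate for regularized losses and a fixed learning rate, and show that the privacy claim under the Polyak--{\L}ojasiewicz condition fails as well.
\end{abstract}

\noindent\textbf{Keywords:} differential privacy, input perturbation, empirical risk minimization, counterexample

\section{INTRODUCTION}
A trained model can expose the people whose records were used to fit it.
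Differential privacy (DP) \cite{DMNS} limits this exposure through randomization.
In empirical risk minimization (ERM), the noise is usually placed on the output, the objective or the gradients, so whoever trains the model sees the raw data.

Placing the noise on the data itself would avoid this.
Kang, Liu, Niu, Tong, Zhang and Wang \cite{Kang} state that it can be done with essentially the variance used for gradient perturbation.
Their main theorem is the following.

\begin{Claim}[{\cite[Theorem 1]{Kang}}]
Let the loss be $G$-Lipschitz and $\Delta$-strongly convex in the parameter.
There is a constant $c$ such that $T$ steps of gradient descent on $n$ perturbed records (Algorithm~\ref{alg}) are $(\epsilon,\delta)$-DP when the noise variance is
\begin{equation}\label{claimed}
\sigma^2=c\,\frac{G^2T\log(1/\delta)}{n(n-1)\sqrt{\Delta}\,\epsilon^2}.
\end{equation}
\end{Claim}

The Claim fails for a simple reason.
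For a linear classifier started at zero, the first gradient is proportional to $\sum_i y_i(x_i+z_i)$.
One record can move this sum by $2$.
With independent noise, the sum has variance $n\sigma^2$, which under (\ref{claimed}) is of order $T/n$.
In one dimension, gradient descent with a small step never reverses direction, so the final model reveals the sign of the sum.

\subsection*{Contributions}
\paragraph{A Short Disproof.}
Theorem~\ref{sign} makes this argument rigorous using only monotonicity and Chebyshev's inequality.
It covers squared and logistic loss, with or without regularization, and it rules out every constant $c$.

\paragraph{The Correct Order of the Noise.}
Theorems~\ref{lower} and~\ref{upper} show that, with independent noise, the variance needed in the worst case is $\Theta(1/\log n)$.
Thus (\ref{claimed}) is too small by a factor of order $n^2/(T\log n)$.

\paragraph{Utility and a More General Condition.}
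Theorem~\ref{risk} recovers the excess risk rate of \cite{Kang} for regularized losses and a fixed learning rate, although without the accompanying privacy.
Our counterexamples also refute the extension of the Claim to the Polyak--{\L}ojasiewicz condition.

\medskip
Section 2 reviews earlier work, Section 3 fixes the definitions and hypotheses, and Section 4 describes the algorithm.
The results are stated in Section 5 and illustrated in Section 6.
Section 7 concludes, and the Appendix contains the proofs.

\section{RELATED WORK}
Output and objective perturbation for ERM were analyzed by Chaudhuri, Monteleoni and Sarwate \cite{CMS}.
Gradient perturbation was analyzed in \cite{BST,Abadi,WYX}.
Formula (\ref{claimed}) closely resembles the variance used by Wang, Ye and Xu \cite{WYX}, but their noise is added after averaging and is redrawn at every step.

Fukuchi, Tran and Sakuma \cite{FTS} proposed an earlier form of input perturbation.
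Each user perturbs the coefficients of a quadratic loss with variance of order $1/n$, and privacy is derived through objective perturbation.

Gradient descent ignores the order of the records, so privacy amplification by shuffling \cite{EFMRTT,BBGN,FMT} applies to it.
Our Theorem~\ref{upper} is the clone argument of Feldman, McMillan and Talwar \cite{FMT}, written out for Gaussian noise.
The idea is theirs, and the same order of variance can be deduced from their theorem on approximately private local randomizers.
Takagi and Liew \cite{TL} give a finer asymptotic analysis of shuffled Gaussian reports.

Lower bounds based on the largest of many Gaussians appear in work on shuffled stochastic gradient descent by Chua et al.\ \cite{Chua} and by Ertan and van Dijk \cite{EvD}.
The latter obtain a variance threshold $1/(2\log M)$ for $M$ rounds.
The logarithm in our Theorem~\ref{lower} has the same origin, but our adversary sees only the final model of one fixed convex problem.
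We know of no earlier refutation of the Claim.
Table~\ref{tab} compares the noise levels.

\begin{table}[ht]
\centering
\caption{Noise variances, with $\epsilon$, $\delta$ and the constants of the loss held fixed.}\label{tab}
\smallskip
\begin{tabular}{l|l|l|l}
\hline
Source & Noise is added to & Variance & Status\\
\hline
\cite{WYX} & each averaged gradient & $O(T/n^2)$ & sufficient\\
\cite{FTS} & coefficients of a quadratic loss & $O(1/n)$ & sufficient\\
\cite{Kang} & features & $O(T/n^2)$ & refuted here\\
\hline
Theorem~\ref{sign} & features & $\Omega(1/n)$ & necessary, common losses\\
Theorem~\ref{lower} & features & $\Omega(1/\log n)$ & necessary, worst case\\
Theorem~\ref{upper} & features, independently & $O(1/\log n)$ & sufficient\\
\hline
\end{tabular}
\end{table}

\section{PRELIMINARIES}
We first recall differential privacy and then explain how the hypotheses of the Claim are to be read.

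\subsection{Notations and Basic Definitions}
A dataset consists of $n\ge2$ records $(x_i,y_i)$ with $x_i\in\RR^d$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$.
Two datasets are \emph{adjacent} if they differ in one record.
Norms are Euclidean and logarithms are natural.
Throughout, $\epsilon>0$ and $0<\delta<1$.

\begin{Def}[Differential privacy \cite{DR}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$\PP[\mathcal A(D)\in S]\le e^\epsilon\,\PP[\mathcal A(D')\in S]+\delta$
for all adjacent $D,D'$ and all measurable $S$.
\end{Def}

Our lower bounds use one standard consequence.
Run an $(\epsilon,\delta)$-DP algorithm on adjacent $D$ and $D'$ with the same noise.
Suppose that, for some fixed set $S$ and on some event $E$, the first output lies in $S$ and the second does not.
Then $1-\PP[E^c]\le e^\epsilon\,\PP[E^c]+\delta$, that is,
\begin{equation}\label{test}
\PP[E^c]\ge\kappa,\qquad\text{where }\kappa=\frac{1-\delta}{1+e^\epsilon}.
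\end{equation}

\subsection{Conditions on the Loss}\label{reading}
No function is both $G$-Lipschitz and $\Delta$-strongly convex on all of $\RR^d$, since it would satisfy
\[
\Delta\|\theta\|^2\le f(\theta)+f(-\theta)-2f(0)\le2G\|\theta\|\qquad\text{for every }\theta.
\]
Read in that way, the Claim is vacuous.
We follow the usual convention and impose the two conditions on a bounded parameter set, as is consistent with the bound on $\|\theta\|$ in \cite[Theorem 2]{Kang}.

The analysis in \cite{Kang} takes the loss to be a function of the margin $y\theta^\top x$, referring to \cite{CMS}.
Such a function can be strongly convex in $\theta$ only if $d=1$ and $x\ne0$.
In \cite{CMS}, strong convexity comes from a regularizer.
To cover both possibilities we consider
\begin{equation}\label{loss}
\ell(\theta,x,y)=\varphi(y\theta^\top x)+\frac\lambda2\|\theta\|^2,\qquad\lambda\ge0,
\end{equation}
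with $\varphi$ differentiable, and we give counterexamples both with $\lambda=0$ and with $\lambda>0$.
They have $d=1$ and satisfy the hypotheses of the Claim throughout the region
\begin{equation}\label{box}
|\theta|\le2,\qquad \tfrac12\le|x|\le\tfrac32 .
\end{equation}
For those with $\lambda>0$, the restriction $|x|\ge\frac12$ is unnecessary.

\section{ERM WITH INPUT PERTURBATION}
Let $z_i\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$, and put $v_i=y_i(x_i+z_i)$.
The original and perturbed objectives are
\[
L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_i,y_i),\qquad
\hat L(\theta)=\frac1n\sum_{i=1}^n\varphi(\theta^\top v_i)+\frac\lambda2\|\theta\|^2 .
\]
Algorithm~\ref{alg} is the method of \cite{Kang}.
That paper does not specify the starting point $\theta_0$, and we take it to be a fixed vector.

\begin{algorithm}[ht]
\caption{Gradient descent with input perturbation \cite{Kang}}\label{alg}
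\begin{algorithmic}[1]
\Require dataset $D$, number of steps $T\ge1$, learning rate $\alpha>0$, starting point $\theta_0$
\State Draw $z_1,\dots,z_n$ once and form $\hat L$.
\For{$t=0,\dots,T-1$}
\State $\theta_{t+1}\gets\theta_t-\alpha\nabla\hat L(\theta_t)$
\EndFor
\State \Return $\theta_T$
\end{algorithmic}
\end{algorithm}

In \cite{Kang}, the noise of every record is denoted by the same letter $z$.
This may mean \emph{independent noise}, where the $z_i$ are independent, or \emph{shared noise}, where $z_1=\dots=z_n$.
Our results hold for both unless stated otherwise.

\section{THEORETICAL ANALYSIS}
We treat privacy first, then the excess empirical risk, and finally the Polyak--{\L}ojasiewicz condition.

\subsection{Differential Privacy}
The first theorem already refutes the Claim.

\begin{The}\label{sign}
Let $d=1$ and $\theta_0=0$, and let $n$ be odd.
In (\ref{loss}), let $\varphi$ be convex with $\beta$-Lipschitz derivative and $\varphi'(0)<0$, and let $\alpha(3\beta+\lambda)\le1$.
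For every $T\ge1$, if Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP, then
\[
\sigma^2\ge\frac{\kappa}{5n}.
\]
\end{The}

The proof is in Appendix~\ref{pf:sign}.

The squared loss $\frac12(1-y\theta x)^2$ is an example with $\lambda=0$, for any $\alpha\le\frac13$.
On the region (\ref{box}) it has $G=6$ and $\Delta=\frac14$.
Logistic loss with $\lambda=1$ is another example, with $G=\frac72$ and $\Delta=1$.

A suitable loss requires far more noise.
Since $-\log(\theta v)=-\log\theta-\log v$ for positive $\theta$ and $v$, the gradient of a logarithmic loss does not depend on $v$, and small noise has no effect on it.

\begin{The}\label{lower}
Let $d=1$, $\lambda=1$, $\alpha\le\frac1{10}$ and
\begin{equation}\label{logloss}
\varphi(s)=\begin{cases}-\log s,& s\ge\frac12,\\ 1+\log2-2s,& s<\frac12.\end{cases}
\end{equation}
Suppose either that $\theta_0=1$ and $T\ge1$, or that $|\theta_0|\le2$ and $T>\alpha^{-1}\log(30n)$.
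If Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP, then
\[
\sigma^2\ge\frac1{8\log(2n/\kappa)}.
\]
\end{The}

The proof is in Appendix~\ref{pf:lower}.

Here $\varphi'(s)=-1/\max\{s,\frac12\}$, so $\varphi$ is convex and $2$-Lipschitz, and $\varphi'$ is $4$-Lipschitz.
On the region (\ref{box}) the loss has $G=5$ and $\Delta=1$.
Comparing the two lower bounds with (\ref{claimed}) gives the following.

\begin{Cor}\label{false}
The Claim is false.
Fix any $\epsilon$, $\delta$ and $c>0$, and take $\sigma^2$ from (\ref{claimed}).
For all large $n$, Algorithm~\ref{alg} fails to be $(\epsilon,\delta)$-DP in the setting of Theorem~\ref{sign} if $T=o(n)$, and in the setting of Theorem~\ref{lower} if $T=o(n^2/\log n)$.
\end{Cor}

Both ranges contain the polylogarithmic $T$ prescribed in \cite[Theorem 2]{Kang}.
The constant $c$ may even depend on the loss, $\alpha$, $\epsilon$ and $\delta$.

\begin{Rem}
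Both proofs use only an event on which all iterates and all perturbed features of the examples above stay in the region (\ref{box}), for large $n$.
Projecting them onto that region, so that the hypotheses hold surely, therefore does not rescue the Claim.
Also, the adjacent datasets have identical labels, so the failure persists if only the features are to be protected.
\end{Rem}

\begin{Rem}
Three steps in \cite[Appendix A.1]{Kang} are invalid.
First, the gradient is treated as Gaussian, with a mean and variance that themselves depend on $z$.
Second, the signed sum $C=\frac1n\sum_{i<n}y_i\varphi'(\theta_t^\top v_i)$ is bounded below through the magnitudes of its terms.
For the data used in Theorem~\ref{sign}, $C=0$ at the first step.
Third, the composition theorem of \cite{Abadi} is applied to $T$ steps that reuse the same noise, whereas it requires fresh randomness.
\end{Rem}

\begin{Rem}\label{shared}
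With shared noise, no variance is sufficient in general.
Take $\ell=-y\theta x+\theta^2/2$ and $\alpha=1$, so that $\theta_T=\frac1n\sum_iv_i$.
If $n$ is even and $\sum_iy_i=0$, the noise cancels and $\theta_T=\frac1n\sum_iy_ix_i$.
This output is deterministic and changes when one feature changes, contradicting (\ref{test}).
\end{Rem}

With independent noise, Theorem~\ref{lower} is tight up to a constant factor.

\begin{The}\label{upper}
Let the noise be independent and $\epsilon\le1$.
Put $m=48\epsilon^{-2}\log(4/\delta)$, assume $n-1>2m$, and put $K=\log\frac{n-1}{2m}$.
If
\begin{equation}\label{enough}
\sigma^2\ge\max\left\{\frac4K,\ \frac{32\log(16m/\delta)}{K^2}\right\},
\end{equation}
then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP for every loss of the form (\ref{loss}) and all $d$, $T$, $\alpha$ and $\theta_0$.
\end{The}

The proof, which follows the idea of \cite{FMT}, is given in full in Appendix~\ref{pf:upper}.

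For fixed $\epsilon\le1$ and $\delta$, the least variance that can replace (\ref{claimed}) for all losses (\ref{loss}) thus lies between
\[
\frac{1/8-o(1)}{\log n}\qquad\text{and}\qquad\frac{4+o(1)}{\log n}.
\]
The order remains $1/\log n$ when $\delta=n^{-k}$ for a fixed $k>0$.
This is a worst-case statement, and particular losses may need less noise.

\subsection{Excess Empirical Risk Bound}
The accuracy of the algorithm does not depend on the Claim.
Write $L^*=\min_\theta L(\theta)$.

\begin{The}\label{risk}
In (\ref{loss}), let $\lambda>0$, and let $\varphi$ be convex with $|\varphi'|\le g$ and $\beta$-Lipschitz derivative.
If $\alpha\le1/(\beta+\lambda)$ and $d\sigma^2\le1$, then
\[
\max\big\{\EE L(\theta_T),\ \EE\hat L(\theta_T)\big\}-L^*\le C_0\big(e^{-2\alpha\lambda T}+d\sigma^2\big),
\]
where $C_0$ depends only on $g$, $\beta$, $\lambda$ and $\|\theta_0\|$.
\end{The}

The proof, in Appendix~\ref{pf:risk}, is the standard contraction argument for gradient descent with errors (see, e.g., \cite{SRB}).

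Take the variance (\ref{claimed}) and $T=\lceil(\alpha\lambda)^{-1}\log n\rceil$, with $\alpha$, $c$, $\|\theta_0\|$ and the constants of the loss fixed.
The bound becomes
\[
O\!\left(\frac1{n^2}+\frac{d\log n\,\log(1/\delta)}{n^2\epsilon^2}\right).
\]
For $\epsilon\le1$ and $\delta\le\frac12$, this is the rate of \cite[Theorem 2]{Kang} with one fewer factor of $\log n$.
By Corollary~\ref{false}, however, the algorithm is in general not private at this variance.

\begin{Rem}
The bound in \cite[Theorem 2]{Kang} is proportional to $\alpha$, and this dependence cannot hold uniformly.
Take $\ell=-y\theta x+\theta^2/2$, all records equal to $(1,1)$, and $\theta_0=0$, so that $L^*=-\frac12$.
With $\bar v=\frac1n\sum_iv_i$ and $\alpha\le1$, we have $|\theta_T|\le\alpha T|\bar v|$.
Hence $\EE\hat L(\theta_T)-L^*\ge\frac12-\alpha T(1+\sigma^2)$.
For $\alpha=1/n$ and polylogarithmic $T$ this tends to $\frac12$, while the stated bound tends to $0$.
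\end{Rem}

\subsection{More General Condition}
A differentiable function $f$ satisfies the Polyak--{\L}ojasiewicz condition with constant $\mu>0$ if $\|\nabla f\|^2\ge2\mu(f-\inf f)$ everywhere.
Theorem 3 of \cite{Kang} asserts privacy for Lipschitz losses with this property, using the variance (\ref{claimed}) without the factor $\sqrt\Delta$.

A $\Delta$-strongly convex function satisfies the condition with $\mu=\Delta$ \cite{KNS}.
The loss in Theorem~\ref{lower} has $\Delta=1$, so the two variances coincide and this assertion is false too.
Theorem~\ref{upper} assumes no convexity and serves as a replacement here as well.

\section{NUMERICAL ILLUSTRATION}
We ran no experiments, but the bounds can be evaluated directly.
Take $n=70000$ and $\epsilon=0.25$, both of which occur in the experiments of \cite{Kang}.
Use the loss of Theorem~\ref{lower} with $\delta=10^{-5}$, $T=100$ and $\theta_0=1$.

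Formula (\ref{claimed}) gives $\sigma^2\approx9.4\times10^{-5}\,c$, while Theorem~\ref{lower} requires $\sigma^2>9.8\times10^{-3}$.
For $c\le10$ we have $\sigma^2<10^{-3}$.
The test in Appendix~\ref{pf:lower} then identifies the differing record with error probability at most $2ne^{-125}<10^{-49}$.

\section{CONCLUSIONS}
The privacy theorem of \cite{Kang} is false for every choice of its constant, whether the noise is independent or shared.
With independent noise, the correct worst-case variance is of order $1/\log n$, regardless of the dimension and the number of steps.
The claimed excess risk rate holds for regularized losses and a fixed learning rate, but at a noise level that does not guarantee privacy.
We have not determined the exact order for individual losses such as logistic loss, where our bounds leave the range from $1/n$ to $1/\log n$.

\appendix
\section{DETAILS OF PROOF}
Both lower bounds use the following elementary fact.

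\begin{Lem}\label{mono}
Let $F:\RR\to\RR$ be convex with $H$-Lipschitz derivative, let $\alpha H\le1$, and let $\theta_{t+1}=\theta_t-\alpha F'(\theta_t)$.
\begin{enumerate}
\item[(a)] For every $T\ge1$, $\theta_T-\theta_0$ has the same sign (positive, negative or zero) as $-F'(\theta_0)$.
\item[(b)] If $F$ is $\Delta$-strongly convex with minimizer $\hat\theta$, then $\theta_T$ lies between $\theta_0$ and $\hat\theta$, and $|\theta_T-\hat\theta|\le e^{-\alpha\Delta T}|\theta_0-\hat\theta|$.
\end{enumerate}
\end{Lem}

\begin{proof}
The difference quotients of the map $\theta\mapsto\theta-\alpha F'(\theta)$ are nonnegative.
Each increment $\theta_{t+1}-\theta_t$ is therefore a nonnegative multiple of the previous one, which gives (a).
In (b), the quotients lie in $[0,1-\alpha\Delta]$ and the map fixes $\hat\theta$.
So each step multiplies $\theta_t-\hat\theta$ by a number in that interval.
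\end{proof}

\subsection{Theorem \ref{sign}}\label{pf:sign}
\begin{proof}
Write $n=2k+1$.
Both datasets contain $k$ records $(1,1)$ and $k$ records $(1,-1)$.
The last record is $(1,1)$ in $D$ and $(-1,1)$ in $D'$.
Thus $\sum_iy_ix_i$ equals $1$ for $D$ and $-1$ for $D'$.
Put
\[
Z=\sum_iy_iz_i,\qquad E=\Big\{|Z|<1\text{ and }\max_i|z_i|\le\tfrac12\Big\}.
\]
The variance of $Z$ is $n\sigma^2$ for independent noise and $\sigma^2$ for shared noise.
Chebyshev's inequality and a union bound give $\PP[E^c]\le n\sigma^2+4n\sigma^2$.

On $E$ we have $|v_i|\le\frac32$, so $\hat L$ is convex with $(3\beta+\lambda)$-Lipschitz derivative.
Moreover,
\[
-\hat L'(0)=\frac{|\varphi'(0)|}{n}\Big(\sum_iy_ix_i+Z\Big)
\]
is positive for $D$ and negative for $D'$.
By Lemma~\ref{mono}(a), $\theta_T>0$ for $D$ and $\theta_T<0$ for $D'$.
Now (\ref{test}) gives $5n\sigma^2\ge\kappa$.
\end{proof}

We also check that the two examples after Theorem~\ref{sign} stay in the region (\ref{box}).
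On $E$, both have $|\hat L'(0)|\le2/n$, and $\hat L$ is $\frac14$-strongly convex.
Hence $|\theta_t|\le8/n$ for all $t$, by Lemma~\ref{mono}(b).
For the squared loss and $n\ge24$, every record's loss then stays at least $\frac18$ above its minimum.
So the counterexample persists if this gap is assumed to be bounded below, as is done informally in \cite[Appendix A.1]{Kang}.

\subsection{Theorem \ref{lower}}\label{pf:lower}
\begin{proof}
Let $D$ consist of $n$ copies of $(1,1)$, and obtain $D'$ by changing the last record to $(-1,1)$.
Let $E=\{\max_i|z_i|\le\frac12\}$.
The Gaussian tail bound and a union bound give $\PP[E^c]\le2ne^{-1/(8\sigma^2)}$.

On $E$, the function $\hat L$ is $1$-strongly convex, and its derivative is Lipschitz with constant $4\cdot\frac94+1=10$.
Record $i$ contributes $(v_i\varphi'(v_i)+1)/n$ to $\hat L'(1)$.
This is $0$ when $v_i\ge\frac12$, and it is $(2|v_i|+1)/n$ when $v_i<0$.
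Therefore
\begin{equation}\label{slope}
\hat L'(1)=0\ \text{ for }D,\qquad \frac2n\le\hat L'(1)\le\frac4n\ \text{ for }D'.
\end{equation}
It follows that the minimizer of $\hat L$ is $1$ for $D$, and lies in $[1-\frac4n,\,1-\frac1{5n}]\subseteq[-1,1]$ for $D'$.
By Lemma~\ref{mono}(b), all iterates stay in $[-2,2]$.

If $\theta_0=1$, then (\ref{slope}) and Lemma~\ref{mono}(a) give $\theta_T=1$ for $D$ and $\theta_T<1$ for $D'$.
If $|\theta_0|\le2$ and $T>\alpha^{-1}\log(30n)$, then $\theta_T$ is within $3e^{-\alpha T}<\frac1{10n}$ of the minimizer.
So $\theta_T>1-\frac1{10n}$ for $D$ and $\theta_T<1-\frac1{10n}$ for $D'$.

In either case (\ref{test}) gives $2ne^{-1/(8\sigma^2)}\ge\kappa$, which is the stated bound.
\end{proof}

\subsection{Theorem \ref{upper}}\label{pf:upper}
\begin{proof}
The output is a function of the multiset $V=\{v_1,\dots,v_n\}$, so it suffices to show that $V$ is private.
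Assume that $D$ and $D'$ differ in the last record.
Let $P_i$ be the density of $v_i$ for $i<n$, and let $Q$ and $Q'$ be the densities of $v_n$ under $D$ and $D'$.
All are Gaussian, with covariance $\sigma^2I_d$ and mean in the unit ball.
Put
\[
p=e^{-K}=\frac{2m}{n-1},\qquad \eta=\frac{\delta}{16m},\qquad M=\frac{Q+Q'}2 .
\]

\emph{Step 1: each $P_i$ is close to a mixture containing $M$.}
Under $Q$, the variable $\log(Q/P_i)$ is Gaussian, with mean at most $2/\sigma^2\le K/2$ and variance at most $4/\sigma^2$.
By (\ref{enough}), it exceeds $K$ with probability at most $e^{-K^2\sigma^2/32}\le\eta$.
Hence $\int(pQ-P_i)_+\le p\eta$.
The same holds for $Q'$, and so, by convexity, for $M$.

The function $(P_i-pM)_+$ has integral at least $1-p>0$.
Let $R_i$ be its normalization to a density, and put $\tilde P_i=pM+(1-p)R_i$.
Then
\[
\tilde P_i\le pM+(P_i-pM)_+=P_i+(pM-P_i)_+,
\]
so $\tilde P_i$ and $P_i$ are within $p\eta$ in total variation.
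Replacing every $P_i$ by $\tilde P_i$ thus changes the law of $V$ by at most $(n-1)p\eta=\delta/8$, under either dataset.

\emph{Step 2: after the replacement, only two counts matter.}
Each $v_i$ with $i<n$ is now drawn from $Q$, $Q'$ or $R_i$, chosen independently with probabilities $p/2$, $p/2$ and $1-p$.
Let $J$ be the set of indices that choose $R_i$.
Let $a$ and $b$ count the draws from $Q$ and $Q'$ among all $n$ records.
Given $W=(J,a,b)$, the law of $V$ is the same under both datasets, so it suffices to compare the laws of $W$.

With $k=a+b=n-|J|$, the probabilities of the value $(J,a,b)$ under $D$ and $D'$ are, respectively,
\[
\frac ak\,w\quad\text{and}\quad\frac bk\,w,\qquad\text{where }w=(1-p)^{|J|}\Big(\frac p2\Big)^{k-1}\binom ka .
\]
Consequently, for every set $S$,
\[
\PP_D[W\in S]\le e^\epsilon\,\PP_{D'}[W\in S]+\PP_D[a>e^\epsilon b].
\]

\emph{Step 3: the counts are nearly equal.}
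Under $D$, both $a-1$ and $b$ are binomial with mean $m$.
For such a variable $X$ and $0<t\le1$, the Chernoff bound states that each of $\PP[X\ge(1+t)m]$ and $\PP[X\le(1-t)m]$ is at most $e^{-t^2m/3}$.
Take $t=\epsilon/4$, and note that $m\ge4/\epsilon$.
Outside an event of probability $2e^{-\epsilon^2m/48}=\delta/2$,
\[
a\le\Big(1+\frac\epsilon4\Big)m+1\le\Big(1+\frac\epsilon2\Big)m\le(1+\epsilon)\Big(1-\frac\epsilon4\Big)m\le e^\epsilon b .
\]
Undoing the replacement of Step 1 costs a further $(1+e^\epsilon)\delta/8\le\delta/2$, so the total additive error is at most $\delta$.
\end{proof}

\subsection{Theorem \ref{risk}}\label{pf:risk}
\begin{proof}
Put $u_i=y_ix_i$, $\zeta=\frac1n\sum_i\|z_i\|$ and $R=\max\{\|\theta_0\|,g/\lambda\}$.
The minimizer $\theta^*$ of $L$ satisfies $\|\theta^*\|\le g/\lambda$, because $\nabla L(\theta^*)=0$.
Since
\[
\|\theta_{t+1}\|\le(1-\alpha\lambda)\|\theta_t\|+\alpha g(1+\zeta),
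\]
all iterates lie in the ball of radius $R(1+\zeta)$ about the origin.
Let $h=\hat L-L$. Then
\[
\nabla h(\theta)=\frac1n\sum_i\Big(\varphi'(\theta^\top v_i)\,y_iz_i+\big[\varphi'(\theta^\top v_i)-\varphi'(\theta^\top u_i)\big]u_i\Big),
\]
so on that ball $\|\nabla h\|\le\rho$, where $\rho=\big(g+\beta R(1+\zeta)\big)\zeta$.

For any $\theta$ and $\theta'$,
\[
\nabla L(\theta)-\nabla L(\theta')=\Big(\lambda I+\frac1n\sum_ic_iu_iu_i^\top\Big)(\theta-\theta'),
\]
where the $c_i\in[0,\beta]$ are difference quotients of $\varphi'$.
The matrix has eigenvalues in $[\lambda,\lambda+\beta]$.
Hence $\theta\mapsto\theta-\alpha\nabla L(\theta)$ is $(1-\alpha\lambda)$-Lipschitz, and it fixes $\theta^*$.
This gives $\|\theta_{t+1}-\theta^*\|\le(1-\alpha\lambda)\|\theta_t-\theta^*\|+\alpha\rho$, and therefore
\[
r:=\|\theta_T-\theta^*\|\le2Re^{-\alpha\lambda T}+\rho/\lambda .
\]
By the smoothness of $L$ and the bound on $\nabla h$,
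\[
L(\theta_T)-L^*\le\frac{\beta+\lambda}2r^2,\qquad
\hat L(\theta_T)\le L(\theta_T)+h(\theta^*)+\frac{\rho^2+r^2}2 .
\]

It remains to take expectations.
The inequality $\varphi(s+t)\le\varphi(s)+\varphi'(s)t+\beta t^2/2$ and $\EE z_i=0$ give $\EE h(\theta^*)\le\beta R^2\sigma^2/2$.
Jensen's inequality gives $\EE\zeta^2\le d\sigma^2$ and $\EE\zeta^4\le d(d+2)\sigma^4\le3d\sigma^2$.
Thus
\[
\EE\rho^2\le\big(2(g+\beta R)^2+6\beta^2R^2\big)d\sigma^2,\qquad
\EE r^2\le8R^2e^{-2\alpha\lambda T}+2\lambda^{-2}\,\EE\rho^2,
\]
and both bounds follow.
\end{proof}

\end{document}
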